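# Generalized isotone projection cones without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Németh proved that a proper cone in $\mathbb R^n$ is simplicial if the projection onto it is isotone with respect to an even convex function which is differentiable off the origin and has unique nearest points. We determine the cones that occur when evenness is dropped: they are exactly the polyhedral cones. If one level set of the function must be positively curved, they are exactly the cones over simplicial polytopes. If one level set must be symmetric about the origin, they are exactly the simplicial cones.

**Keywords:** generalized projection; isotone projection cone; gauge; polyhedral cone

**AMS Subject Classifications:** 90C25; 47H07; 52B11

## 1. Introduction

Let a convex function $\varphi$ measure the cost of a displacement in $\mathbb R^n$. The associated projection of a point $x$ onto a closed convex cone $K$ is

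$$P_K^\varphi(x):=\operatorname{argmin}\{\varphi(x-y):y\in K\}.\tag{1}$$

We ask for which proper (that is, closed, convex, pointed and generating) cones this mapping can be isotone for the order induced by $K$. The question comes from complementarity theory, where isotone projections lead to monotone iterative methods.

Isac and Németh [6,7] answered it for the Euclidean norm, and in particular showed that $K$ must be simplicial. Ferreira and Németh [4, Theorem 9] reached the same conclusion for every even convex $\varphi$ which is differentiable off the origin and has unique nearest points. Their proof uses a characterization of lattice cones by isotone retractions due to S.Z. Németh [11]. For an arbitrary continuous isotone retraction onto $K$, S.Z. Németh and A.B. Németh [12] proved that $K$ is polyhedral. Isotone projections in Banach spaces are treated by Li [8], and other properties of projections given by non-even functions are studied in [5,10].

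Evenness is a real restriction, since it charges the same cost for a displacement and for its opposite. The purpose of this article is to remove it. Keeping the other hypotheses of [4], we obtain the following classification of proper cones (Theorem 4).

| Additional requirement on $\varphi$ | Cones with an isotone projection for some such $\varphi$ |
|---|---|
| none | polyhedral cones |
| one positively curved level set | cones over simplicial polytopes |
| one level set symmetric about $0$ | simplicial cones |

The last line strengthens the theorem of [4]. In fact, approximate symmetry of the normals along one level set suffices, with a tolerance depending on $K$ (Theorem 7). The first two lines rest on two constructions, which give a $C^\infty$ gauge and a real analytic gauge respectively (Theorems 11 and 13). The necessity in the first line also follows from [12]. Our proof of it bounds the number of facets and needs neither differentiability nor uniqueness (Proposition 5). The sufficiency gives the converse of the theorem of [12] (Corollary 14).

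Section 2 introduces the projections and a method for producing smooth gauges. Section 3 proves the necessary conditions and then their converses. Section 4 contains some final remarks.

## 2. Generalized projection

Throughout, $n\ge2$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean scalar product and norm, and $t^+=\max\{t,0\}$. For a closed convex cone $K$ we put $K^*=\{u:\langle u,x\rangle\ge0\ \forall x\in K\}$ and $K^\circ=-K^*$.

The conditions imposed in [4] on a convex function $\varphi:\mathbb R^n\to\mathbb R$, differentiable off the origin, are:

- **H1.** $\varphi(0)=0$.
- **H2.** $\varphi\ge0$.
- **H3.** For every $x$, the function $\varphi(x-\cdot)$ has a unique minimizer on every nonempty closed convex set.
- **H4.** $\varphi$ is even.

We call such a function *admissible* if it satisfies H1–H3. Then $0$ is its only minimizer. Hence $\nabla\varphi\ne0$ off the origin, and the sets $B_c=\{\varphi\le c\}$, $c>0$, are compact neighbourhoods of $0$ [13, Corollary 8.7.1].

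By a *level set* we mean a set $\Sigma_c=\{\varphi=c\}$ with $c>0$. It is *symmetric* if $\Sigma_c=-\Sigma_c$. It is *positively curved* if $\nabla\varphi$ is differentiable at each $z\in\Sigma_c$ and $\nabla^2\varphi(z)$ is positive definite on $\nabla\varphi(z)^\perp$.

A *gauge* is here a convex, positively homogeneous function $g$ which is positive off the origin. It is *rotund* if

$$g(x+y)<g(x)+g(y)\tag{2}$$

for all linearly independent $x,y$.

*Remark 1.* A rotund gauge satisfies H3. Minimizers exist by compactness, and the midpoint of two distinct minimizers would give a smaller value.

*Remark 2.* If equality holds in (2), a subgradient of $g$ at $x+y$ is also one at $x$ and at $y$, so $g$ is linear on the cone generated by $x,y$. Thus (2) for a pair $sx,ty$ with $s,t>0$ implies (2) for $x,y$.

### 2.1. Properties of the generalized projection

The following facts are known [4, Proposition 4], [5, Theorem 5]. We recall the argument to make clear that H4 is not involved.

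**Lemma 1.** *Let $\varphi$ be admissible and $K$ a closed convex cone. Then $P_K^\varphi$ is continuous. For $p\in K$ and $z\neq0$, we have $P_K^\varphi(p+z)=p$ if and only if $\nabla\varphi(z)\in K^\circ$ and $\langle\nabla\varphi(z),p\rangle=0$.*

*Proof.* If $x^k\to x$, then $\varphi(x^k-P_K^\varphi(x^k))\le\varphi(x^k)$, so the projections are bounded. Each of their cluster points minimizes $\varphi(x-\cdot)$ on $K$, and H3 gives continuity. By convexity, $p$ is the projection of $p+z$ exactly when $\langle\nabla\varphi(z),y-p\rangle\le0$ for all $y\in K$. For a cone this is the stated condition. ∎

Thus a projection can be prescribed by confining $\nabla\varphi$ to suitable cones, which the next proposition does. Its smoothing step is a homogeneous version of the regularized maximum [3, Chapter I]. See also [1] for the use of smooth maxima with convex functions.

**Proposition 2.** *Let $S\subset\mathbb R^n\setminus\{0\}$ be nonempty and compact. Suppose that each $z\in S$ is assigned a vector $u_z$ and a closed convex cone $C_z$ such that*

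(a) *$\langle u_z,z\rangle=1$, and $\langle u_z,y\rangle<1$ for $y\in S\setminus\{z\}$;*

(b) *$u_z\in C_y$ for all $y$ in a relatively open neighbourhood $U_z$ of $z$ in $S$.*

*Then there is a rotund gauge $\varphi$, of class $C^\infty$ off the origin, with $\nabla\varphi(z)\in C_z$ for all $z\in S$.*

*Proof.* For a finite set $\mathcal V$ put $g_{\mathcal V}=\max_{v\in\mathcal V}\langle v,\cdot\rangle$. Call $\mathcal V$ *adapted* if $g_{\mathcal V}$ is a gauge, $g_{\mathcal V}>1$ on $S$, and $v\in C_y$ whenever $v\in\mathcal V$, $y\in S$ and $\langle v,y\rangle>1$.

*Step 1: adapted sets exist.* By (a) and compactness, for every sufficiently small $\delta_z>0$ the vector $v_z=(1+\delta_z)u_z$ satisfies $\langle v_z,\cdot\rangle\le1$ on $S\setminus U_z$. Finitely many of the open sets $\{\langle v_z,\cdot\rangle>1\}$ cover $S$. Take the corresponding $v_z$ together with $\pm\delta$ times the canonical basis vectors. For all small $\delta>0$ this set is adapted.

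*Step 2: for linearly independent $x,y$, there is an adapted $\mathcal V$ such that $g_{\mathcal V}$ satisfies (2).* The set $Z=\{tz:t\ge0,\ z\in S\}$ is closed.

Suppose first that $x,y,x+y\in Z$. Write them as $\alpha z_1,\beta z_2,\gamma z_3$ with $\alpha,\beta,\gamma>0$ and distinct $z_i\in S$. Applying $u_{z_3}$ gives $\gamma<\alpha+\beta$. Choose $\eta>0$ with $(1+\eta)\gamma<\alpha+\beta$. In Step 1 take all $\delta_z\le\eta$ and $\delta$ small. Then $1<g_{\mathcal V}\le1+\eta$ on $S$, and (2) follows.

Otherwise, since $Z$ is closed, $sx+ty\notin Z$ for some $s,t>0$. By Remark 2 we may assume that $w=x+y\notin Z$. Let

$$D=\operatorname{conv}(S\cup\{0\}),\qquad \mu=\inf\{r>0:w\in rD\}\in(0,\infty].$$

By (a), $z$ is the only maximizer of $\langle u_z,\cdot\rangle$ on the compact set $D$. Hence $\langle u_z,w\rangle<\mu$ for each $z\in S$, and in Step 1 we can arrange that $g_{\mathcal V}(w)<\mu$. Separating $w/g_{\mathcal V}(w)$ from $D$, we find $v$ with $\langle v,\cdot\rangle<1$ on $D$ and $\langle v,w\rangle>g_{\mathcal V}(w)$.

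Choose $q\perp w$ with $\langle q,x\rangle>0$, so small that $\langle v\pm q,\cdot\rangle<1$ on $D$. Then $\mathcal V'=\mathcal V\cup\{v+q,v-q\}$ is adapted, and

$$g_{\mathcal V'}(x)+g_{\mathcal V'}(y)\ge\langle v+q,x\rangle+\langle v-q,y\rangle>\langle v,w\rangle=g_{\mathcal V'}(w).$$

*Step 3: smoothing.* Let $\mathcal V=\{v_1,\dots,v_r\}$ be adapted and $0<\eta<\min_Sg_{\mathcal V}-1$. Take a $C^\infty$ probability density $\rho$ supported in $[1,1+\eta]$, and put

$$g(x)=\int\max_i\big(t_i\langle v_i,x\rangle\big)\,\rho(t_1)\cdots\rho(t_r)\,dt.$$

This is a gauge with $g_{\mathcal V}\le g\le(1+\eta)g_{\mathcal V}$. Fix $x_0\ne0$ and let $I=\{i:(1+\eta)\langle v_i,x_0\rangle\ge g_{\mathcal V}(x_0)\}$. For $x$ near $x_0$, only indices in $I$ can attain the maximum. So $g(x)$ is a nondecreasing function of the positive numbers $\xi_i=\langle v_i,x\rangle$, $i\in I$, namely

$$g(x)=\int\Big(\max_{i\in I}s_i\Big)\prod_{i\in I}\xi_i^{-1}\rho(s_i/\xi_i)\,ds.$$

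Thus $g$ is $C^\infty$ near $x_0$, and $\nabla g(x_0)$ is a nonnegative combination of the $v_i$, $i\in I$. If $x_0\in S$, these vectors satisfy $\langle v_i,x_0\rangle>1$, whence $\nabla g(x_0)\in C_{x_0}$.

*Step 4: summation.* By Step 2, taking $\eta$ small, each linearly independent pair satisfies (2) for some gauge from Step 3. Since (2) is an open condition on the pair, the Lindelöf property gives countably many such gauges $g_k$ which suffice for all pairs. Choose $c_k>0$ so that $c_kg_k$ has $C^k$ norm at most $2^{-k}$ on $\{1/2\le\|x\|\le2\}$. Then $\varphi=\sum_kc_kg_k$ has all the required properties. ∎

## 3. Generalized isotone projection cones

From now on $K\subset\mathbb R^n$ is a proper cone, and $x\le y$ means $y-x\in K$. Such a cone is automatically normal, and its order intervals are compact. A mapping $R:\mathbb R^n\to\mathbb R^n$ is *isotone* if $x\le y$ implies $R(x)\le R(y)$. As in [4], $K$ is a *$\varphi$-isotone projection cone* if $P_K^\varphi$ is isotone.

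A cone is *simplicial* if it has linearly independent generators. By Youdine's theorem [14], $K$ is simplicial if and only if $\le$ is a lattice order. A polyhedral $K$ has all its facets simplicial exactly when it is a cone over a simplicial polytope.

**Theorem 3** (Ferreira and Németh [4, Theorems 9 and 10]). *If $K$ is a $\varphi$-isotone projection cone for an even admissible $\varphi$, then $K$ is simplicial. Conversely, a simplicial $K$ has an isotone projection for some norm induced by a scalar product.*

Our main result is the following.

**Theorem 4.** *Let $K\subset\mathbb R^n$ be a proper cone.*

(i) *$K$ is a $\varphi$-isotone projection cone for some admissible $\varphi$ if and only if $K$ is polyhedral. One can then take for $\varphi$ a gauge which is $C^\infty$ off the origin and for which $P_K^\varphi$ is piecewise linear.*

(ii) *$K$ is a $\varphi$-isotone projection cone for some admissible $\varphi$ with a positively curved level set if and only if $K$ is polyhedral and all its facets are simplicial. One can then take for $\varphi$ a gauge which is real analytic off the origin and has all level sets positively curved.*

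(iii) *$K$ is a $\varphi$-isotone projection cone for some admissible $\varphi$ with a symmetric level set if and only if $K$ is simplicial.*

### 3.1. Necessary conditions

We begin with a quantitative counterpart of the polyhedrality theorem of [12].

**Proposition 5.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, with $\varphi(0)=0<\varphi(x)$ for $x\ne0$. Suppose that an isotone mapping $R$ assigns to each $x$ a minimizer of $\varphi(x-\cdot)$ on $K$. Then $K$ is polyhedral. If $B=\{\varphi\le c\}$ with $c>0$, and $\sigma\ge1$ satisfies $-B\subset\sigma B$, then $K$ has at most $(2\sigma+1)^n$ facets.*

*Proof.* We first show that, if $f$ generates an extreme ray of $K^*$, then

$$\langle f,R(x)\rangle\le\langle f,x\rangle^+\qquad\forall x\in\mathbb R^n.\tag{3}$$

The function $q(x)=\inf\{\langle f,v\rangle:v\ge0,\ v\ge x\}$ is finite and sublinear. Since $R$ is isotone and fixes the points of $K$, we have $\langle f,R(x)\rangle\le q(x)$. Given $x$, choose $g$ with $\langle g,\cdot\rangle\le q$ and $\langle g,x\rangle=q(x)$. For $v\in K$ we have $q(-v)=0$ and $q(v)\le\langle f,v\rangle$, so $g\in K^*$ and $f-g\in K^*$. Hence $g=tf$ with $0\le t\le1$, which proves (3).

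The set $B$ is a compact neighbourhood of $0$, so a suitable $\sigma$ exists. Let $\|f\|_B=\max_B|\langle f,\cdot\rangle|$. Normalize the generators of the exposed rays of $K^*$ by $\min_B\langle f,\cdot\rangle=-1$. They then satisfy $\|f\|_B\le\sigma$.

Let $f\ne f'$ be two of them. Choose $p\in K$ with $\langle f,p\rangle=0<\langle f',p\rangle$, and $z_0\in B$ with $\langle f,z_0\rangle=-1$. Put $x=Tp+z_0$, with $T>0$ so large that $\langle f',x\rangle\ge0$, and let $z=x-R(x)$. Then $\varphi(z)\le\varphi(z_0)$, so $z\in B$. Moreover $\langle f,z\rangle\le-1$, while (3) gives $\langle f',z\rangle\ge0$. Thus $\|f-f'\|_B\ge1$.

The open $\|\cdot\|_B$-balls of radius $1/2$ about the generators are therefore disjoint, and they lie in a ball of radius $\sigma+1/2$. Comparing volumes, there are at most $(2\sigma+1)^n$ exposed rays. By Straszewicz's theorem [13, Theorem 18.6], applied to a compact base of $K^*$, every extreme ray is a limit of exposed rays. So these finitely many rays generate $K^*$. ∎

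The alternating maps in the next proof go back to the latticiality arguments of [7,11]. The additional idea is to treat the scale as an unknown, which allows the level to be prescribed.

**Proposition 6.** *Let $\varphi$ be admissible and let $K$ be a nonsimplicial $\varphi$-isotone projection cone. Then every level set $\Sigma_c$ contains a point $z$ such that both $\nabla\varphi(z)$ and $\nabla\varphi(-z)$ belong to $K^\circ$.*

*Proof.* Write $P=P_K^\varphi$. By Youdine's theorem, there is an $x$ such that $\{0,x\}$ has no supremum. Let $L$ be the set of lower bounds of the nonempty set $U=K\cap(x+K)$, and put

$$A=L\cap K,\qquad A'=L\cap(x+K).$$

These sets contain $0$ and $x$ respectively. They are closed, convex and contained in order intervals, hence compact. They are disjoint, because a common point would be $\sup\{0,x\}$.

For $s>0$ and $a\in A$ define

$$a'=x+s^{-1}P(s(a-x)),\qquad a''=s^{-1}P(sa'),\qquad z(s,a)=s(a'-a).$$

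If $u\in U$, then $s(a-x)\le s(u-x)\in K$, so isotonicity gives $a'\le u$, and then $a''\le u$. Therefore $a'\in A'$ and $a''\in A$. In particular, $\|z(s,a)\|/s$ stays between two positive constants. So there are $0<s_0<s_1$ with

$$\varphi(z(s_0,a))<c<\varphi(z(s_1,a))\qquad\forall a\in A.\tag{4}$$

Let $\chi$ be the nearest point map of $\mathbb R$ onto $[s_0,s_1]$. By Lemma 1 and Brouwer's theorem, the map

$$(s,a)\mapsto\big(\chi(s+c-\varphi(z(s,a))),\ a''\big)$$

has a fixed point $(s,a)\in[s_0,s_1]\times A$. By (4), $s$ is not an endpoint, so $z=z(s,a)$ lies in $\Sigma_c$. The equality $a''=a$ and the definition of $a'$ read

$$P(sa+z)=sa,\qquad P(s(a'-x)-z)=s(a'-x).$$

The conclusion follows from Lemma 1. ∎

**Theorem 7.** *Let $\varphi$ be admissible, put $\nu=\nabla\varphi/\|\nabla\varphi\|$, and let $K$ be a $\varphi$-isotone projection cone. Let $r>0$ be such that $K$ contains a ball of radius $r$ centred at a unit vector. If, for a single $c>0$,*

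$$\|\nu(z)+\nu(-z)\|<2r\qquad\forall z\in\Sigma_c,\tag{5}$$

*then $K$ is simplicial. In particular, $K$ is simplicial in each of the following cases:*

(a) *some level set of $\varphi$ is symmetric;*

(b) *$\nabla\varphi(z)=Qz+o(\|z\|)$ as $z\to0$, with $Q$ positive definite.*

*Proof.* Let $e$ be the centre of the ball. Every unit vector $u\in K^\circ$ satisfies $\langle u,e\rangle\le-r$. If $K$ were not simplicial, the point given by Proposition 6 would satisfy $\langle\nu(z)+\nu(-z),e\rangle\le-2r$, contrary to (5).

In case (a), the corresponding set $B_c$ is symmetric and $\nu$ is its outer unit normal. So $\nu(-z)=-\nu(z)$ on $\Sigma_c$. In case (b), $\nu(z)+\nu(-z)\to0$ as $z\to0$, so (5) holds for small $c$. ∎

Applying case (b) inside a facet gives the remaining necessary condition.

**Corollary 8.** *If $K$ is a $\varphi$-isotone projection cone for an admissible $\varphi$ with a positively curved level set $\Sigma_c$, then $K$ is polyhedral and its facets are simplicial.*

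*Proof.* By Proposition 5, $K$ is polyhedral. We may assume $n\ge3$. Let $F=K\cap V$ be a facet, where $V=f^\perp$ and $f\in K^*$. Let $z$ minimize $\langle f,\cdot\rangle$ on $B_c$. Then $z\in\Sigma_c\setminus V$, and $\nabla\varphi(z)$ is a negative multiple of $f$.

The function $\psi(y)=\varphi(z+y)-c$ is convex and differentiable on $V$, it inherits H3, and $\psi(0)=0$, $\nabla\psi(0)=0$. So it is admissible on $V$. By positive curvature it satisfies condition (b) of Theorem 7.

Given $y\in V=F-F$, choose $p\in F$ with $y\le p$. Isotonicity and Lemma 1 give

$$0\le P_K^\varphi(z+y)\le P_K^\varphi(z+p)=p.$$

As $F$ is a face, $P_K^\varphi(z+y)\in F$. Consequently $P_F^\psi(y)=P_K^\varphi(z+y)$, and $F$ is a $\psi$-isotone projection cone in $V$. By Theorem 7, it is simplicial. ∎

### 3.2. The converse for polyhedral cones

Let $K$ be polyhedral. We expand each vector along a chain of faces and define the projection by deleting the negative coefficients. The expansion comes from a barycentric subdivision, and resembles the one underlying the Lovász extension [9]. Positive linear projections onto single faces were studied in [2]. Here such projections have to fit together.

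For each face $E$ fix a point $\beta_E$ in its relative interior, and put $b_E=\varepsilon^{\dim E}\beta_E$, where $\varepsilon>0$. A *flag* $\mathcal F$ is a chain of faces $\{0\}=F_0\subset\dots\subset F_n=K$ with $\dim F_j=j$. The vectors

$$a_j=b_{F_j}-b_{F_{j-1}},\qquad j=1,\dots,n,$$

form a basis. Let $l_1,\dots,l_n$ be the dual basis, and let $\Pi_dx=\sum_{j\le d}\langle l_j,x\rangle a_j$ for $0\le d\le n$. We add a superscript $\mathcal F$ when needed. Note that $\langle l_j,b_{F_k}\rangle$ equals $1$ for $k\ge j$ and $0$ for $k<j$, and that $\Pi_db_{F_k}=b_{F_{\min\{k,d\}}}$.

**Lemma 9.** *If $\varepsilon$ is small enough, the following hold for every flag.*

(a) *For a face $E$, the number $\langle l_j,b_E\rangle$ is $0$ if $E\subset F_{j-1}$, is $1$ if $E\in\{F_j,\dots,F_n\}$, and exceeds $1$ otherwise. In particular $l_j\in K^*$.*

(b) *$\Pi_d(K)\subset K$ for all $d$.*

*Proof.* Let $E\neq\{0\}$, and let $i$ be the least index with $E\subset F_i$. Write $\beta_E=\sum_{k=1}^i\alpha_k\beta_{F_k}$. The coefficients do not depend on $\varepsilon$. Since $\beta_E\in F_i\setminus F_{i-1}$ and $F_{i-1}$ is a facet of $F_i$, we have $\alpha_i>0$.

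The first two cases of (a) are immediate. In the third, $i\ge j$ and $\dim E<i$, so

$$\langle l_j,b_E\rangle=\sum_{k=j}^i\alpha_k\varepsilon^{\dim E-k}\to+\infty\qquad(\varepsilon\to0).$$

For (b), note that $\Pi_0=0$, and that $\Pi_d\beta_E=\beta_E$ if $d\ge i$. If $1\le d<i$, then

$$\Pi_d\beta_E=\sum_{k<d}\alpha_k\beta_{F_k}+\Big(\sum_{k=d}^i\alpha_k\varepsilon^{d-k}\Big)\beta_{F_d}.$$

The last coefficient tends to $+\infty$, and $\beta_{F_d}$ is relatively interior to $F_d$. So this vector lies in $F_d$ for small $\varepsilon$. The lemma follows because there are finitely many faces and flags, and the $\beta_E$ generate $K$. ∎

Fix such an $\varepsilon$. The *chamber* of a flag $\mathcal F$ is

$$W_{\mathcal F}=\{x:\langle l_1,x\rangle\ge\dots\ge\langle l_n,x\rangle\}.$$

It consists of the vectors

$$x=\sum_{i=1}^{n-1}\tau_ib_{F_i}+t\,b_K,\qquad\tau_i\ge0,\quad t\in\mathbb R,\tag{6}$$

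where $\tau_i=\langle l_i-l_{i+1},x\rangle$ and $t=\langle l_n,x\rangle$.

The chambers cover $\mathbb R^n$. Indeed, given $x$, take the largest $t$ with $x-tb_K\in K$. This point lies in a facet $F_{n-1}$. Subtract from it the largest multiple of $b_{F_{n-1}}$ which keeps it in $F_{n-1}$, thereby reaching a facet $F_{n-2}$ of $F_{n-1}$. Continuing down to $F_0$ gives (6).

Let $y\in W_{\mathcal G}$, where $\mathcal G=(G_i)$, and let $\tau_i$ be its coefficients. For any flag $\mathcal F$,

$$\langle l_j^{\mathcal F}-l_j^{\mathcal G},y\rangle=\sum_{1\le i<j}\tau_i\langle l_j^{\mathcal F},b_{G_i}\rangle+\sum_{j\le i<n}\tau_i\big(\langle l_j^{\mathcal F},b_{G_i}\rangle-1\big).\tag{7}$$

By Lemma 9(a), every term on the right is nonnegative. Hence the continuous functions

$$\lambda_j(y):=\min_{\mathcal F}\langle l_j^{\mathcal F},y\rangle$$

satisfy $\lambda_j(y)=\langle l_j^{\mathcal G},y\rangle$ whenever $y\in W_{\mathcal G}$. In particular $\lambda_1\ge\dots\ge\lambda_n$. Write $\lambda=(\lambda_1,\dots,\lambda_n)$ and

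$$S=\{z:\lambda_1(z)\le0,\ \|\lambda(z)\|=1\}.$$

This set is nonempty and compact, since on each chamber $\lambda$ is the restriction of a linear isomorphism. For $z\in S$, let $d(z)\le n-1$ be the number of zero components of $\lambda(z)$. These are its first components.

**Lemma 10.** *Let $z\in S\cap W_{\mathcal F}$, $y\in S\cap W_{\mathcal G}$, $d=d(z)$ and $u=\sum_j\lambda_j(z)l_j^{\mathcal F}$. Then $\langle u,y\rangle\le\langle u,z\rangle=1$. If equality holds, then $y=z$ and $G_d=F_d$.*

*Proof.* We have $\langle u,z\rangle=\|\lambda(z)\|^2=1$. Since all $\lambda_j(z)\le0$,

$$\langle u,y\rangle=\sum_j\lambda_j(z)\langle l_j^{\mathcal F},y\rangle\le\sum_j\lambda_j(z)\lambda_j(y)\le1.$$

Suppose that equality holds. Then $\lambda(y)=\lambda(z)$, so $y$ and $z$ have the same coefficients $\tau_i,t$ in their respective expansions (6). Here $\tau_i=0$ for $i<d$, and $\tau_d>0$ if $d\ge1$.

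As $\lambda_{d+1}(z)<0$, expression (7) vanishes for $j=d+1$. Lemma 9(a) now gives $G_d\subset F_d$, hence $G_d=F_d$. It also gives $G_i=F_i$ for each $i>d$ with $\tau_i>0$. By (6), $y=z$. ∎

**Theorem 11.** *For every polyhedral proper cone $K$ there is a rotund gauge $\varphi$, of class $C^\infty$ off the origin, such that*

$$P_K^\varphi(x)=\sum_{j=1}^n\lambda_j(x)^+\,a_j^{\mathcal F}\qquad\text{for every flag }\mathcal F\text{ and }x\in W_{\mathcal F}.\tag{8}$$

*This projection is piecewise linear and isotone.*

*Proof.* For $z\in S$, choose a flag $\mathcal F$ with $z\in W_{\mathcal F}$. Let $u_z$ be the vector $u$ of Lemma 10, and put

$$F(z)=F_{d(z)},\qquad C_z=K^\circ\cap F(z)^\perp.$$

Lemma 10 with $y=z$ shows that $F(z)$ does not depend on the flag. The same lemma gives condition (a) of Proposition 2.

By Lemma 9(a), $u_z\in C_z$. The chambers are closed and finite in number. So, if $y\in S$ is close to $z$, every chamber containing $y$ contains $z$. By continuity of $\lambda$ we also have $d(y)\le d(z)$. Then $F(y)\subset F(z)$ and $u_z\in C_z\subset C_y$, which is condition (b). Let $\varphi$ be the gauge given by Proposition 2.

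Let $x\in W_{\mathcal F}$, and let $d$ be the number of nonnegative $\lambda_j(x)$. The right side of (8) is $p=\Pi_dx$. It is a nonnegative combination of $b_{F_1},\dots,b_{F_d}$, so $p\in F_d$. If $d=n$, then $x=p\in K$ and (8) holds. Otherwise $x-p$ lies in $W_{\mathcal F}$ and is a positive multiple of a point $z\in S$ with $F(z)=F_d$. Hence

$$\nabla\varphi(x-p)=\nabla\varphi(z)\in K^\circ\cap F_d^\perp,$$

and Lemma 1 proves (8).

By (8), $P_K^\varphi=\Pi_d^{\mathcal F}$ on the closed convex set

$$\{x\in W_{\mathcal F}:\langle l_j,x\rangle\ge0\text{ for }j\le d,\ \ \langle l_j,x\rangle\le0\text{ for }j>d\}.$$

These finitely many sets cover $\mathbb R^n$. If $x\le y$, divide the segment from $x$ to $y$ into finitely many segments, each lying in one of them. By Lemma 9(b), the increment of $P_K^\varphi$ along each piece belongs to $K$. Adding the increments gives $P_K^\varphi(x)\le P_K^\varphi(y)$. ∎

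### 3.3. The converse for cones over simplicial polytopes

Now let $K$ be polyhedral with simplicial facets. Let $e_1,\dots,e_m$ be the unit generators of its extreme rays, and put $e_0=0$. For $N>0$ we use a homogeneous form of the familiar log-sum-exp function:

$$h(u)=\|u\|\Big(1+\log\sum_{k=0}^m\exp\Big(-N\frac{\langle e_k,u\rangle}{\|u\|}\Big)\Big),\qquad h(0)=0,\qquad\Psi=\tfrac12h^2.$$

For a unit vector $u$ and a vector $w\perp u$, write

$$s_k=\langle e_k,u\rangle,\qquad \pi_k=\frac{\exp(-Ns_k)}{\sum_{i=0}^m\exp(-Ns_i)},\qquad\kappa=1-\sum_{k=0}^m\pi_k\log\pi_k,$$

$$y_k=\langle e_k,w\rangle,\qquad\bar y=\sum_{k=0}^m\pi_ky_k.$$

Expanding $h(u+tw)$ to second order in $t$ gives

$$\langle\nabla h(u),w\rangle=-N\bar y,\qquad\langle\nabla^2h(u)w,w\rangle=\kappa\|w\|^2+N^2\sum_{k=0}^m\pi_k(y_k-\bar y)^2.$$

By homogeneity, $\langle\nabla h(u),u\rangle=h(u)$ and $\nabla^2h(u)u=0$. Hence, for $Q=\nabla^2\Psi(u)$ and $v=w+tu$,

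$$\langle Qv,v\rangle=h(u)\Big(\kappa\|w\|^2+N^2\sum_{k=0}^m\pi_k(y_k-\bar y)^2\Big)+\big(th(u)-N\bar y\big)^2.\tag{9}$$

Since $h(u)\ge1$ and $\kappa\ge1$, the matrix $Q$ is positive definite.

**Lemma 12.** *For all sufficiently large $N$, depending only on $K$, the following holds. Let $u\in K^*$ be a unit vector, $I=\{k\ge1:s_k=0\}$ and $V=\operatorname{span}\{e_k:k\in I\}$. If $Qv\in V$ and $\langle e_k,v\rangle\ge0$ for all $k\in I$, then $v\in K^*$.*

*Proof.* All constants below, including those in $O(\cdot)$, depend only on $K$.

There are $\delta,C>0$ with the following interpolation property. For every unit $u\in K^*$, with $J=\{k\ge1:s_k<\delta\}$, and for all real numbers $\xi_k$, $k\in J$, there is $w'\perp u$ such that

$$\langle e_k,w'\rangle=\xi_k\quad(k\in J),\qquad\|w'\|\le C\sum_{k\in J}|\xi_k|.\tag{10}$$

To see this, fix a unit $u_0\in K^*$ with index set $I_0$. The $e_k$, $k\in I_0$, lie in a facet, so they are linearly independent, and they are orthogonal to $u_0$. For $u$ near $u_0$, the system $\langle u,w'\rangle=0$, $\langle e_k,w'\rangle=\xi_k$ $(k\in I_0)$ is therefore solvable with a uniform bound, while the $s_k$ with $1\le k\notin I_0$ stay bounded away from zero. A finite covering gives $\delta$ and $C$.

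If $v\perp V$, then $\langle Qv,v\rangle=0$ and $v=0$. Otherwise write $v=w+tu$ with $w\perp u$. For $k\in I$ we have $y_k=\langle e_k,v\rangle\ge0$, and we normalize $v$ so that $\sum_{k\in I}y_k=1$. Since $u\in K^*$,

$$h(u),\ \kappa\le1+\log(m+1),\qquad\frac{\exp(-Ns_k)}{m+1}\le\pi_k\le\exp(-Ns_k).$$

Polarize (9). The equality $\langle Qv,u\rangle=0$ gives $t=N\bar y/h(u)$. For every $w'$ orthogonal to $u$ and $V$, the equality $\langle Qv,w'\rangle=0$ then gives

$$\kappa\langle w,w'\rangle+N^2\sum_{k=1}^m\pi_k(y_k-\bar y)\langle e_k,w'\rangle=0.\tag{11}$$

Put $Y=\|w\|>0$ and $\theta=N^2\exp(-N\delta)$, and take $N$ so large that $2m\theta\le1/3$. We have $|y_k-\bar y|\le2Y$ for all $k$, and $N^2\pi_k\le\theta$ for $1\le k\notin J$. It follows that

$$\pi_k(y_k-\bar y)=O(Y/N^2)\qquad(1\le k\notin I).\tag{12}$$

This is immediate for $k\notin J$. For $k\in J\setminus I$, use in (11) the vector given by (10) with $\xi_k=1$ and all other values zero.

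Next, $\sum_{k=0}^m\pi_k(y_k-\bar y)=0$, where $y_0=0$ and $\pi_k=\pi_0\ge1/(m+1)$ for $k\in I$. Together with (12), this yields

$$\bar y=\frac1{|I|+1}+O(Y/N^2).\tag{13}$$

To bound $Y$, let $w^*$ be given by (10) with the values $y_k$ on $I$ and $\bar y$ on $J\setminus I$. Use $w'=w-w^*$ in (11). The terms with $k\in I$ vanish and those with $k\in J\setminus I$ are nonnegative, so

$$\kappa Y(Y-\|w^*\|)\le2m\theta\,Y(Y+\|w^*\|).$$

Therefore $Y\le2\|w^*\|=O(1+|\bar y|)=O(1+Y/N^2)$. For large $N$ we conclude that $Y\le C_1$ for a constant $C_1$, and from (13) that $\bar y\ge1/(2m+2)$.

Finally, let $1\le k\notin I$. Then

$$\langle e_k,v\rangle=y_k+Ns_k\,\bar y/h(u).$$

Put $T=(2m+2)C_1(1+\log(m+1))$. If $Ns_k\ge T$, the second term is at least $C_1\ge|y_k|$. If $Ns_k<T$, then $\pi_k\ge\exp(-T)/(m+1)$, and (12) gives $y_k=\bar y+O(N^{-2})>0$ for large $N$. In both cases $\langle e_k,v\rangle\ge0$. ∎

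**Theorem 13.** *Let $K$ be a polyhedral proper cone with simplicial facets, let $N$ be as in Lemma 12, and let $\Psi^*$ be the convex conjugate of $\Psi$. Then $\varphi(x)=\sqrt{2\Psi^*(-x)}$ is a rotund gauge, real analytic off the origin, with all level sets positively curved. Moreover, $K$ is a $\varphi$-isotone projection cone.*

*Proof.* The function $\Psi$ is $C^1$, positively homogeneous of degree two and analytic off the origin. By (9) and homogeneity, the eigenvalues of its Hessian lie between two positive constants. So $\nabla\Psi$ is a Lipschitz, strongly monotone bijection of $\mathbb R^n$. Its inverse $\nabla\Psi^*$ is analytic off the origin, with positive definite derivative. Also, $\Psi^*$ is strictly convex, positive off the origin and positively homogeneous of degree two. These facts give the assertions about $\varphi$.

Write $P=P_K^\varphi$ and $u(x)=\nabla\Psi^*(P(x)-x)$. For $x\notin K$, the vector $u(x)$ is a negative multiple of $\nabla\varphi(x-P(x))$. So Lemma 1 gives, for all $x$,

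$$P(x)=x+\nabla\Psi(u(x)),\qquad u(x)\in K^*,\qquad\langle u(x),P(x)\rangle=0.\tag{14}$$

Hence $\langle u(x)-u(y),P(x)-P(y)\rangle\le0$. If $\mu>0$ is the constant of strong monotonicity, we obtain $\mu\|u(x)-u(y)\|\le\|x-y\|$. Thus $u$ and $P$ are Lipschitz.

Fix $x\in\mathbb R^n$ and $a\in K$, and abbreviate $p(t)=P(x+ta)$ and $u(t)=u(x+ta)$ for $t\in\mathbb R$. Since $p(1)-p(0)=\int_0^1\dot p\,dt$, it suffices to prove that $\dot p\in K$ at each $t$ where both curves are differentiable. We use the fact that a nonnegative function has derivative zero at any zero where it is differentiable.

If $u(t)=0$, then $\langle e_k,\dot u\rangle=0$ for all $k$, so $\dot u=0$. As $\nabla\Psi$ is Lipschitz, (14) gives $\dot p=a\in K$.

If $u(t)\ne0$, take $I,V,Q$ as in Lemma 12 for the unit vector $u(t)/\|u(t)\|$. The fact just recalled gives $\dot u\perp V$. The point $p(t)$ lies in the face $F=K\cap u(t)^\perp$, whose span is $V$. Applying the same fact to the inner normals of the facets containing $F$ gives $\dot p\in V$. By (14), $\dot p=a+Q\dot u$.

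Let $g\in K^*$. Since $Q$ is positive definite, there is a $v$ with $g-v\in V^\perp$ and $Qv\in V$. For $k\in I$ we have $\langle e_k,v\rangle=\langle e_k,g\rangle\ge0$, so $v\in K^*$ by Lemma 12. Therefore

$$\langle g,\dot p\rangle=\langle v,\dot p\rangle=\langle v,a\rangle+\langle Qv,\dot u\rangle=\langle v,a\rangle\ge0.$$

As $g\in K^*$ was arbitrary, $\dot p\in K$. ∎

*Proof of Theorem 4.* The gauges of Theorems 11 and 13 are admissible by Remark 1. Part (i) follows from Proposition 5 and Theorem 11. Part (ii) follows from Corollary 8 and Theorem 13. Part (iii) follows from Theorem 7(a) and the second assertion of Theorem 3. ∎

**Corollary 14.** *There is a continuous isotone retraction of $\mathbb R^n$ onto a proper cone $K$ if and only if $K$ is polyhedral.*

*Proof.* Necessity is the theorem of [12] recalled in the Introduction. Sufficiency follows from Theorem 11. ∎

*Example.* Let $K_p=\{(x,t)\in\mathbb R^{n-1}\times\mathbb R:\|x\|_p\le t\}$ with $n\ge4$.

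- The cone $K_1$ has simplicial facets but is not simplicial. It has an isotone projection for an analytic gauge with positively curved level sets, but for no admissible function with a symmetric level set.
- The cone $K_\infty$ has nonsimplicial facets. It has an isotone projection for a smooth rotund gauge, but for no admissible function with a positively curved level set.
- For $1<p<\infty$, no admissible function gives an isotone projection onto $K_p$.

## 4. Final remarks

Theorem 4 isolates the role of H4 in [4]. Symmetry at one level already forces $K$ to be simplicial. For $n\ge3$, analyticity off the origin and positive curvature together cannot replace it. By Proposition 5, in a fixed dimension the asymmetry of every sublevel set must grow without bound with the number of facets. We do not claim that the estimate $(2\sigma+1)^n$ is sharp, and it would be of interest to find the correct order in $\sigma$.

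Ferreira and Németh also asked for finite methods of computing generalized isotone projections. For the gauges of Theorem 11, once the points $b_E$ are fixed, the procedure following (6) evaluates (8) by $n$ line searches in faces of decreasing dimension. We do not know of such a method for an arbitrary admissible $\varphi$ with isotone projection.

## References

[1] D. Azagra, *Global and fine approximation of convex functions*, Proc. London Math. Soc. 107 (2013), pp. 799–824.

[2] G.P. Barker, M. Laidacker, and G. Poole, *Projectionally exposed cones*, SIAM J. Algebraic Discrete Methods 8 (1987), pp. 100–105.

[3] J.-P. Demailly, *Complex Analytic and Differential Geometry*, online monograph, Université de Grenoble, 2012.

[4] O.P. Ferreira and S.Z. Németh, *Generalized isotone projection cones*, Optimization 61 (2012), pp. 1087–1098.

[5] O.P. Ferreira and S.Z. Németh, *Generalized projections onto convex sets*, J. Global Optim. 52 (2012), pp. 831–842.

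[6] G. Isac and A.B. Németh, *Monotonicity of metric projections onto positive cones of ordered Euclidean spaces*, Arch. Math. 46 (1986), pp. 568–576; Corrigendum, 49 (1987), pp. 367–368.

[7] G. Isac and A.B. Németh, *Every generating isotone projection cone is latticial and correct*, J. Math. Anal. Appl. 147 (1990), pp. 53–62.

[8] J. Li, *Isotone cones in Banach spaces and applications to best approximations of operators without continuity conditions*, arXiv:1710.04963, 2017.

[9] L. Lovász, *Submodular functions and convexity*, in *Mathematical Programming: The State of the Art*, Springer, Berlin, 1983, pp. 235–257.

[10] A.B. Németh and S.Z. Németh, *Converses of Moreau's decomposition theorem*, arXiv:2610.22106, 2026.

[11] S.Z. Németh, *Characterization of latticial cones in Hilbert spaces by isotonicity and generalized infimum*, Acta Math. Hungar. 127 (2010), pp. 376–390.

[12] S.Z. Németh and A.B. Németh, *About the existence of an isotone retraction onto a convex cone*, J. Convex Anal. 18 (2011), pp. 707–720.

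[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[14] A. Youdine, *Solution de deux problèmes de la théorie des espaces semi-ordonnés*, C. R. (Doklady) Acad. Sci. URSS 23 (1939), pp. 418–422.
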